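\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Assumption}

\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}
\newcommand{\convD}{\stackrel{d}{\longrightarrow}}

\title{A short proof of uniform validity for analytic inference with two-way clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davezies, D'Haultf\oe uille and Guyonvarch (2025) study the $t$-test that uses the largest of the two one-way standard errors and the two-way standard error. They show that it controls asymptotic size uniformly over classes that include non-Gaussian regimes, and that it is uniformly exact over Gaussian subclasses. We give a short and elementary proof of their theorem. It applies the classical central limit argument first within a row and then across rows, and needs neither a series expansion nor the non-Gaussian limit of the sample mean. It also shows that their compactness assumption can be weakened to uniform integrability.

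\medskip
\noindent\textbf{Keywords:} two-way clustering, uniform inference, exchangeable arrays.\\
\textbf{JEL Codes:} C12, C14.
\end{abstract}

\section{Introduction}

Economic data often form a table, such as products by markets, in which both rows and columns are hit by common shocks. Standard errors for such data are usually computed from the two-way variance estimator of \citet{MH}, \citet{CGM} and \citet{Thompson}. When row and column shocks interact, however, the sample mean need not be asymptotically Gaussian. The variance estimator can then be negative with non-vanishing probability, and the $t$-test can overreject \citep{Menzel}.

\medskip
One remedy, suggested by \citet{MNW}, is to report the largest of the two-way standard error and the two one-way standard errors. \citet[DDG hereafter]{DDG} prove that the resulting test on an expectation is asymptotically valid in Gaussian and non-Gaussian regimes alike. Their main result, Theorem 2, is uniform over classes of data generating processes (DGPs), and their pointwise Theorem 1 follows from it.

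\medskip
DDG's proof rests on six lemmas. It expands the array in a trigonometric basis and shows that the normalized coefficients stay in a compact subset of $\ell^2$. It then derives, by truncation and term-by-term moment bounds, the joint limit of the mean and three variance estimators as quadratic expressions in infinitely many Gaussian variables.

\medskip
The purpose of this paper is to prove the same theorem without computing that limit. Given the column shocks, the row sums are i.i.d., and the variance estimator clustered by rows is a multiple of their sample variance. Textbook arguments therefore apply to them. The only delicate point is that their conditional variance is random and might be close to zero. We rule this out by conditioning the other way. A small conditional variance would force the first row sum to be small. But given the shock of the first row, that row sum is itself a sum of i.i.d.\ terms, so it is nearly Gaussian and cannot concentrate at a point.

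\medskip
The proof uses two standard lemmas, each proved here in a few lines. Compactness enters only through the uniform integrability that it implies, so the theorem extends at no cost to larger classes of DGPs.

\paragraph{Related literature.}
The closest work is DDG, and we know of no other proof of their theorem. Besides the statement, we take from them the reduction to sequences of DGPs and the split into two cases according to whether the interaction term is negligible. The idea that a one-way $t$-statistic is Gaussian conditionally on the shocks of the other dimension is also theirs. They implement it on the limit distribution, whereas we implement it on the sample. The decomposition of the array follows \citet{Menzel}.

\medskip
Conditioning on one sample in order to studentize a degenerate double sum is also the principle behind the cross U-statistics of \citet{KR} and \citet{SKR}. Our combination of a conditional and an unconditional central limit theorem is in the spirit of \citet{CR}, whom DDG use as well. Bounding a concentration probability by an integral of a characteristic function is classical \citep{Esseen}. What we add is the lower bound \eqref{eq:small} on the conditional variance, and the observation that with this bound, uniform integrability is all the regularity that the theorem requires.

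\medskip
Other papers study different tests. \citet{CS} and \citet{Yap} give conditions under which the usual two-way test is valid. \citet{Menzel} and \citet{HL} obtain uniform size control with conservative bootstraps, under conditions on a series expansion of the interaction. \citet{HLSW} obtain uniformly exact inference by replacing the sample mean with an average over random matchings of rows and columns.

\paragraph{Organization of the paper.}
Section \ref{sec:main} describes the test, states the pointwise and uniform results and outlines the argument. Section \ref{sec:concl} discusses its scope. Complete proofs are in the appendix.

\section{Inference on a scalar expectation}\label{sec:main}

\subsection{Set-up and test}

The data are real random variables $Y_{ij}$, with rows $1\le i\le C_1$ and columns $1\le j\le C_2$. A bar denotes the sample average over all indices, and $\overline{Y}_{i\cdot}$ and $\overline{Y}_{\cdot j}$ are the row and column averages. The null hypothesis is that $\theta_0:=E[\overline{Y}]$ equals $\theta$. Define
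\[
\widehat{V}_1:=\frac{\sum_i(\overline{Y}_{i\cdot}-\overline{Y})^2}{C_1^2},\qquad
\widehat{V}_2:=\frac{\sum_j(\overline{Y}_{\cdot j}-\overline{Y})^2}{C_2^2},\qquad
\widehat{V}_{12}:=\frac{\sum_{i,j}(Y_{ij}-\overline{Y})^2}{(C_1C_2)^2}.
\]
The usual two-way estimator is $\widehat{V}_u:=\widehat{V}_1+\widehat{V}_2-\widehat{V}_{12}$. Put $\se_k:=\max(0,\widehat{V}_k)^{1/2}$ for $k\in\{1,2,u\}$ and $\se:=\max(\se_1,\se_2,\se_u)$. With $z_q$ the standard normal $q$-quantile, the test of nominal level $\alpha\in(0,1)$ is
\[
\phi_\alpha:=\ind{|t|>z_{1-\alpha/2}},\qquad t:=\frac{\overline{Y}-\theta}{\se}.
\]
As in DDG, the test rejects if $\se=0$.

\subsection{Assumptions}

We work in DDG's sampling model.

\begin{hyp}\label{as:dgp}
The sample is part of an infinite array $(Y_{ij})_{i,j\ge1}$ with $0<V(Y_{11})<\infty$ and the following two properties.
\begin{enumerate}
\item (dissociation) Rectangular subarrays with no row and no column in common are independent.
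\item (separate exchangeability) Permuting the rows, or the columns, does not change the law of the array.
\end{enumerate}
\end{hyp}

\begin{hyp}\label{as:asym}
$C_1$ and $C_2$ are functions of an index $n$, and both tend to infinity with $n$.
\end{hyp}

The ratio $C_1/C_2$ is unrestricted, and the law $P$ of the array may vary with $n$.

\subsection{A decomposition}

Let $W_{ij}:=Y_{ij}-\theta_0$. Under Assumption \ref{as:dgp}, the representation theorem of \citet{Aldous}, \citet{Hoover} and \citet{Kallenberg} provides a measurable $\tau:[0,1]^3\to\R$ and i.i.d.\ uniform variables $(U_{ij})_{i,j\ge0}$ such that $(W_{ij})_{i,j\ge1}$ has the law of $(\tau(U_{i0},U_{0j},U_{ij}))_{i,j\ge1}$. Since only laws matter here, we take
\begin{equation}\label{eq:AHK}
W_{ij}=\tau(U_{i0},U_{0j},U_{ij}).
\end{equation}
We call $U_{i0}$ a row shock and $U_{0j}$ a column shock. Write $W_{ij}=\alpha_i+\beta_j+\gamma_{ij}+\eps_{ij}$, where
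\begin{align*}
\alpha_i&:=E[W_{ij}|U_{i0}], & \gamma_{ij}&:=E[W_{ij}|U_{i0},U_{0j}]-\alpha_i-\beta_j,\\
\beta_j&:=E[W_{ij}|U_{0j}], & \eps_{ij}&:=W_{ij}-E[W_{ij}|U_{i0},U_{0j}].
\end{align*}
Let $\Omega_1,\dots,\Omega_4$ be the variances of $\alpha_1$, $\beta_1$, $\gamma_{11}$ and $\eps_{11}$.\footnote{DDG show that these variances are the same for all representations. Our proofs do not use this fact, as they work with one representation of each law.} We have $E[\gamma_{ij}|U_{i0}]=E[\gamma_{ij}|U_{0j}]=E[\eps_{ij}|U_{i0},U_{0j}]=0$. Hence all the variables $\alpha_i,\beta_j,\gamma_{ij},\eps_{ij}$ $(i,j\ge1)$ are centered and pairwise uncorrelated, and
\begin{equation}\label{eq:var}
C_1C_2\,V(\overline{Y})=C_2\Omega_1+C_1\Omega_2+\Omega_3+\Omega_4.
\end{equation}

\subsection{Pointwise results}

For a fixed DGP, nothing more has to be assumed.

\begin{theorem}[DDG, Theorem 1]\label{thm:point}
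Let Assumptions \ref{as:dgp} and \ref{as:asym} hold with $P$ not depending on $n$, and let $\theta=\theta_0$ and $\alpha\in(0,1)$. Then $\limsup_n E[\phi_\alpha]\le\alpha$. If $\Omega_1+\Omega_2>0$ or $\Omega_3=0$, then $E[\phi_\alpha]\to\alpha$.
\end{theorem}

This is a special case of the uniform result below.

\subsection{Uniform results}

Define $\tau_1,\tau_2\in L_2([0,1]^3,\R)$ by
\[
\tau_1(U_{10},U_{01},U_{11})=\alpha_1/\sqrt{\Omega_1},\qquad
\tau_2(U_{10},U_{01},U_{11})=\beta_1/\sqrt{\Omega_2},
\]
with $0/0:=0$. Given $m>0$ and a compact set $H\subset L_2([0,1]^3,\R)$, DDG's class $\PP_{m,H}$ consists of the laws that satisfy Assumption \ref{as:dgp} and have a representation \eqref{eq:AHK} for which both of the following hold:
\begin{gather}
V(Y_{11})\ge m\quad\text{and}\quad\tau,\tau_1,\tau_2\in H;\tag{C}\label{eq:C}\\
\min(\Omega_1,\Omega_2)=0\quad\text{or}\quad\Omega_3\le m^{-1}(\Omega_1+\Omega_2).\tag{R}\label{eq:R}
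\end{gather}

Call a family of random variables $X$ \emph{uniformly square integrable} (u.s.i.) if the supremum of $E[X^2\ind{|X|>K}]$ over the family tends to zero as $K\to\infty$. For a class $\PP$ of laws, each with a chosen representation, we also consider the condition
\begin{equation}
\frac{W_{11}}{\sqrt{V(Y_{11})}},\ \ \frac{\alpha_1}{\sqrt{\Omega_1}}\ \text{ and }\ \frac{\beta_1}{\sqrt{\Omega_2}}\ \text{ are u.s.i.\ as $P$ ranges over $\PP$.}\tag{U}\label{eq:U}
\end{equation}

\begin{theorem}\label{thm:unif}
Let $\PP=\PP_{m,H}$, or more generally let $\PP$ be any class of laws satisfying Assumption \ref{as:dgp}, \eqref{eq:U}, and \eqref{eq:R} with a common $m>0$. Let $\PP^G$ be the subclass on which $\Omega_3\le m^{-1}(\Omega_1+\Omega_2)$. Suppose that Assumption \ref{as:asym} holds and that $\theta=\theta_0$ under each $P$. Then, for all $\alpha\in(0,1)$,
\begin{equation}\label{eq:valid}
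\limsup_{n\to\infty}\,\sup_{P\in\PP}E_P[\phi_\alpha]\le\alpha.
\end{equation}
If $\PP^G$ is not empty, then
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}\,\sup_{P\in\PP^G}\big|E_P[\phi_\alpha]-\alpha\big|=0,
\end{equation}
and $\se_u/\se\convP1$ uniformly over $\PP^G$.
\end{theorem}

For $\PP=\PP_{m,H}$, statements \eqref{eq:valid} and \eqref{eq:exact} are DDG's Theorem 2. The last statement, which they obtain within their proof, says that the test is equivalent to the usual one over $\PP^G$.

\medskip
Here is the plan of the proof. Rescale the data so that \eqref{eq:var} equals one, and consider the row sums $R_i=C_2^{-1/2}\sum_j(W_{ij}-\beta_j)$. Given the column shocks, they are i.i.d.\ and centered, with a variance $v$ that $C_1C_2\widehat{V}_1$ estimates consistently. If $\Omega_3\to0$, then $v$ is asymptotically nonrandom and $t$ is asymptotically standard normal. Otherwise, \eqref{eq:R} allows us to assume that $\beta_j=0$. Then $(\overline{Y}-\theta_0)/\se_1$ is the ordinary $t$-statistic of the $R_i$, so it is asymptotically standard normal provided that $v$ stays away from zero. Conditioning on a row shock gives $\limsup_nP(v\le\delta)=O(\sqrt{\delta})$, and the inequality $\se\ge\se_1$ completes the argument.

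\paragraph{Beyond compactness.}
Condition \eqref{eq:U} holds whenever the three standardized variables have bounded moments of some order above two. It is strictly weaker than \eqref{eq:C}. For instance, consider the factor models
\[
W_{ij}=r^{-1/2}\sum_{k=1}^r a_{ik}b_{jk},\qquad r\ge1,
\]
where the $a_{ik}$ and $b_{jk}$ are independent symmetric signs. They have $\Omega_1=\Omega_2=0$, $E[W_{11}^2]=1$ and $E[W_{11}^4]\le3$, so \eqref{eq:valid} holds uniformly in $r$. No compact $H$ covers them all. Indeed, the kernel $E[W_{11}|U_{10},U_{01}]$ has $r$ singular values equal to $r^{-1/2}$, whereas kernels in a compact set can be approximated uniformly by kernels of bounded rank.

\section{Conclusion}\label{sec:concl}

The uniform validity of the largest-standard-error test comes down to the behavior of i.i.d.\ sums, within a row and across rows. Of DDG's two restrictions, \eqref{eq:C} serves only to provide a Lindeberg condition. Restriction \eqref{eq:R} is substantive, since DDG exhibit overrejection without it. We have not revisited their extensions to GMM estimators and to joint tests. Nor does our argument deliver their limit distribution, which remains the tool for measuring how conservative the test is in non-Gaussian regimes.

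\appendix

\section{Proofs}

Random variables, $\sigma$-fields and variances may all depend on $n$, and we omit this index. We write $\|X\|_q:=E[|X|^q]^{1/q}$.

\medskip
A family is u.s.i.\ if and only if, for every $\eta>0$, there is an $M<\infty$ such that each member can be split as
\begin{equation}\label{eq:split}
X=X'+X'',\qquad\|X'\|_4\le M,\quad\|X''\|_2\le\eta.
\end{equation}
Truncation gives the ``only if'' part. Conversely, \eqref{eq:split} and the H\"older and Markov inequalities give $\|X\ind{|X|>K}\|_2\le M\sqrt{(M+\eta)/K}+\eta$. It follows from \eqref{eq:split} that bounded multiples, conditional expectations and finite sums of u.s.i.\ families are u.s.i.

\subsection{Two standard lemmas}

\subsubsection{A law of large numbers}

\begin{lemma}\label{lem:lln}
For each $n$, let $X_1,\dots,X_N$ be identically distributed, with $X_1$ u.s.i. Suppose that $X_k$ and $X_\ell$ are independent given a $\sigma$-field $\G$ for all but $\rho N^2$ of the pairs $(k,\ell)$, where $\rho\to0$. Then $\big\|\overline{X^2}-E[\overline{X^2}|\G]\big\|_1\to0$.
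\end{lemma}

\noindent\emph{Proof.} The average of the $X_k^2\ind{|X_k|\le K}$ has conditional variance at most $\rho K^4$. The norm is therefore at most $K^2\sqrt{\rho}+2E[X_1^2\ind{|X_1|>K}]$. Let $n\to\infty$ and then $K\to\infty$. $\Box$

\subsubsection{A central limit lemma}

\begin{lemma}\label{lem:clt}
For each $n$, let $X_1,\dots,X_N$ be i.i.d.\ and centered given a $\sigma$-field $\G$, with $X_1$ u.s.i.\ and $N\to\infty$. Put $S:=N^{-1/2}\sum_kX_k$ and $\sigma^2:=E[X_1^2|\G]$. Then:
\begin{enumerate}
\item[(i)] $S$ is u.s.i.;
\item[(ii)] if $s$ is $\G$-measurable and $|s|\le M$ for a constant $M$ not depending on $n$, then
\[
\big\|E[e^{\ii sS}|\G]-e^{-s^2\sigma^2/2}\big\|_1\to0.
\]
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (i) Let $S'$ be the normalized sum of the variables $X_k\ind{|X_k|\le K}$, each centered given $\G$. Expanding the powers conditionally on $\G$ gives $E[(S')^4]\le3(2K)^4$ and $E[(S-S')^2]\le E[X_1^2\ind{|X_1|>K}]$. Thus \eqref{eq:split} holds.

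\medskip
(ii) Compare both $E[e^{\ii sX_1/\sqrt N}|\G]$ and $e^{-s^2\sigma^2/(2N)}$ with $1-s^2\sigma^2/(2N)$, using $|e^{\ii x}-1-\ii x+x^2/2|\le\min(x^2,|x|^3)$ and $|e^{-y}-1+y|\le y^2$ for $y\ge0$. Since $|a^N-b^N|\le N|a-b|$ when $|a|,|b|\le1$, we get
\[
\big|E[e^{\ii sS}|\G]-e^{-s^2\sigma^2/2}\big|\le M^2E[X_1^2\ind{|X_1|>K}|\G]+\frac{M^3K^3}{\sqrt N}+\frac{M^4\sigma^4}{N}.
\]
The first term on the right has uniformly small expectation when $K$ is large. For fixed $K$ the other two are $o_P(1)$, because $E[\sigma^2]$ is bounded. So the left-hand side tends to zero in probability, and also in $L_1$ as it is at most $2$. $\Box$

\subsection{Proof of the main results}

\subsubsection{Theorem \ref{thm:point}}

Apply Theorem \ref{thm:unif} to $\PP=\{P\}$, for which \eqref{eq:U} is automatic. If $\Omega_1+\Omega_2>0$ or $\Omega_3=0$, the second alternative in \eqref{eq:R} holds for small $m$, and $P\in\PP^G$. Otherwise $\Omega_1=\Omega_2=0$, and the first alternative holds. $\Box$

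\subsubsection{Theorem \ref{thm:unif}}

First, \eqref{eq:C} implies \eqref{eq:U}. Bounded functions are dense in $L_2$, so for every $\eta>0$ the compact set $H$ is covered by finitely many balls of radius $\eta$ with bounded centers. By \eqref{eq:split}, the variables $h(U_{10},U_{01},U_{11})$, $h\in H$, are u.s.i. Together with $V(Y_{11})\ge m$, this gives \eqref{eq:U}. From now on we use only \eqref{eq:U} and \eqref{eq:R}.

\medskip
Take any sequence $(P_n)$ in $\PP$. The test and these two conditions are unaffected by transposing the array or by multiplying $(W_{ij})$ by a positive constant. We may therefore rescale, for each $n$, so that
\begin{equation}\label{eq:norm}
C_2\Omega_1+C_1\Omega_2+\Omega_3+\Omega_4=1.
\end{equation}
In particular, $\Omega_1+\Omega_2\to0$. The variables $W_{11}$, $\sqrt{C_2}\,\alpha_1$ and $\sqrt{C_1}\,\beta_1$ now have variance at most one, so they are u.s.i.\ by \eqref{eq:U}. Hence so are $\eps_{11}$ and $\xi_{11}$, where $\xi_{ij}:=\gamma_{ij}+\eps_{ij}=W_{ij}-\alpha_i-\beta_j$. With $T:=\sqrt{C_1C_2}\,\overline{W}$ and $\widehat{v}_k:=C_1C_2\widehat{V}_k$, we have $E[T^2]=1$ by \eqref{eq:var}, and
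\[
t=T/\max(\widehat{v}_1,\widehat{v}_2,\widehat{v}_u)^{1/2}.
\]

\medskip
\noindent\textbf{Step 1: the row sums.}\\
Let $\F$ be the $\sigma$-field generated by the column shocks, and define
\[
R_i:=\frac{1}{\sqrt{C_2}}\sum_j(W_{ij}-\beta_j)=\sqrt{C_2}\,\alpha_i+\frac{1}{\sqrt{C_2}}\sum_j\xi_{ij},\qquad v:=E[R_1^2|\F].
\]
Given $U_{10}$, the $(\xi_{1j})_j$ are i.i.d.\ and centered. So Lemma \ref{lem:clt} applies to them, and its part (i) shows that $R_1$ is u.s.i. Given $\F$, the $(R_i)_i$ are i.i.d., and they are centered because $E[W_{ij}|\F]=\beta_j$. So both lemmas apply to them. From the definitions,
\begin{equation}\label{eq:T}
T=\frac{1}{\sqrt{C_1}}\sum_iR_i+B,\qquad B:=\frac{1}{\sqrt{C_2}}\sum_j\sqrt{C_1}\,\beta_j,
\end{equation}
and $R_i-\overline{R}=\sqrt{C_2}\,(\overline{Y}_{i\cdot}-\overline{Y})$. Since $E[(\overline{R})^2]\le1/C_1$, Lemma \ref{lem:lln} with $\rho=1/C_1$ gives
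\begin{equation}\label{eq:v1}
\widehat{v}_1=\overline{R^2}-(\overline{R})^2=v+o_P(1).
\end{equation}

\medskip
\noindent\textbf{Step 2: if $\Omega_3\to0$, then $E[\phi_\alpha]\to\alpha$ and $\se_u/\se\convP1$.}\\
Cells that share no row and no column are independent. Lemma \ref{lem:lln}, with $\G$ trivial and $\rho\le1/C_1+1/C_2$, thus gives
\begin{equation}\label{eq:eps}
\|\overline{\eps^2}-\Omega_4\|_1\to0.
\end{equation}
Let $R^\circ:=\sqrt{C_2}\,\alpha_1+C_2^{-1/2}\sum_j\eps_{1j}$. We have $\|R_1-R^\circ\|_2^2=\Omega_3\to0$ and $\|W_{11}-\eps_{11}\|_2^2=\Omega_1+\Omega_2+\Omega_3\to0$. These four variables have $L_2$ norm at most one, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:sq}
\|R_1^2-(R^\circ)^2\|_1\to0,\qquad\|W_{11}^2-\eps_{11}^2\|_1\to0.
\end{equation}
The $\eps_{1j}$ are independent and centered given the row and column shocks, $\alpha_1$ is independent of $\F$, and all rows have the same law given $\F$. Therefore $E[(R^\circ)^2|\F]=C_2\Omega_1+E[\overline{\eps^2}|\F]$. Also, $\widehat{v}_{12}=\overline{W^2}-T^2/(C_1C_2)$. By \eqref{eq:eps} and \eqref{eq:sq},
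\begin{equation}\label{eq:v}
v=C_2\Omega_1+\Omega_4+o_P(1),\qquad\widehat{v}_{12}=\Omega_4+o_P(1).
\end{equation}
Hence $\widehat{v}_1=C_2\Omega_1+\Omega_4+o_P(1)$ by \eqref{eq:v1}, and $\widehat{v}_2=C_1\Omega_2+\Omega_4+o_P(1)$ by transposition. In view of \eqref{eq:norm}, both $\widehat{v}_u$ and $\max(\widehat{v}_1,\widehat{v}_2,\widehat{v}_u)$ tend to one in probability.

\medskip
Next, fix $s\in\R$ and note that $B$ in \eqref{eq:T} is $\F$-measurable. Apply Lemma \ref{lem:clt}(ii) to the $R_i$, then \eqref{eq:v}, then Lemma \ref{lem:clt}(ii) to the $\sqrt{C_1}\,\beta_j$ with $\G$ trivial:
\begin{align*}
E[e^{\ii sT}]&=E\big[e^{\ii sB}e^{-s^2v/2}\big]+o(1)\\
&=e^{-s^2(C_2\Omega_1+\Omega_4)/2}E[e^{\ii sB}]+o(1)=e^{-s^2(1-\Omega_3)/2}+o(1).
\end{align*}
So $T\convD\mathcal{N}(0,1)$, and both claims follow from Slutsky's lemma.

\medskip
\noindent\textbf{Step 3: if $\Omega_2=0$ and $\Omega_3\ge2c$ for a constant $c>0$, then $\limsup_nE[\phi_\alpha]\le\alpha$.}\\
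We first show that for some constant $p>0$ and all $\delta>0$,
\begin{equation}\label{eq:small}
\limsup_{n\to\infty}P(v\le\delta)\le e\,(1+2cp/\delta)^{-1/2}.
\end{equation}
Let $w:=E[\xi_{11}^2|U_{10}]$ and $A:=\{w\ge c\}$. Choose $K$ such that $E[\xi_{11}^2\ind{|\xi_{11}|>K}]\le c/2$ for all $n$. Since $E[w]=\Omega_3+\Omega_4\ge2c$,
\[
c\le E[w\mathbf{1}_A]=E[\xi_{11}^2\mathbf{1}_A]\le K^2P(A)+c/2.
\]
Thus $P(A)\ge p:=c/(2K^2)$. Write $E_A$ for expectation under $P(\,\cdot\,|A)$.

\medskip
Both $A$ and $\alpha_1$ are determined by $U_{10}$. For fixed $s\in\R$, Lemma \ref{lem:clt}(ii) applied to the $\xi_{1j}$, together with $P(A)\ge p$, gives
\begin{equation}\label{eq:cf}
\big|E_A[e^{\ii sR_1}]\big|\le E_A\Big|E\big[e^{\ii s\sum_j\xi_{1j}/\sqrt{C_2}}\,\big|\,U_{10}\big]\Big|=E_A[e^{-s^2w/2}]+o(1)\le e^{-cs^2/2}+o(1).
\end{equation}
On the other hand, $A$ is independent of $\F$. So conditioning on $A$ does not change the law of $v$, and $E_A[R_1^2|\F]=E[R_1^2\mathbf{1}_A|\F]/P(A)\le v/p$. For fixed $\lambda>0$, the conditional Jensen inequality then gives
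\[
E[e^{-\lambda v/p}]=E_A[e^{-\lambda v/p}]\le E_A[e^{-\lambda R_1^2}]=\int E_A\big[e^{\ii\sqrt{2\lambda}\,zR_1}\big]\,d\Phi(z),
\]
where $\Phi$ is the standard normal distribution function. The integrand has modulus at most one, so \eqref{eq:cf} and Fatou's lemma imply
\[
\limsup_{n\to\infty}E[e^{-\lambda v/p}]\le\int e^{-c\lambda z^2}d\Phi(z)=(1+2c\lambda)^{-1/2}.
\]
Taking $\lambda=p/\delta$ and using $P(v\le\delta)\le e\,E[e^{-v/\delta}]$ proves \eqref{eq:small}.

\medskip
Since $\Omega_2=0$, we have $B=0$ in \eqref{eq:T}. Fix $s\in\R$ and apply Lemma \ref{lem:clt}(ii) to the $R_i$ at the bounded, $\F$-measurable point $s/\sqrt{\max(v,\delta)}$. With ratios set to zero when their denominator vanishes, this gives
\[
\big|E[e^{\ii sT/\sqrt v}]-e^{-s^2/2}\big|\le2P(v\le\delta)+o(1).
\]
Letting $n\to\infty$ and then $\delta\to0$, we obtain $T/\sqrt v\convD\mathcal{N}(0,1)$ from \eqref{eq:small}. Moreover, \eqref{eq:v1} and \eqref{eq:small} give $\widehat{v}_1/v\convP1$. Hence $P(\widehat{v}_1=0)\to0$ and $T/\sqrt{\widehat{v}_1}\convD\mathcal{N}(0,1)$. Because $\se\ge\se_1$,
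\[
E[\phi_\alpha]\le P(\widehat{v}_1=0)+P\big(|T|/\sqrt{\widehat{v}_1}>z_{1-\alpha/2}\big)\to\alpha.
\]

\medskip
\noindent\textbf{Step 4: conclusion.}\\
Along every sequence in $\PP^G$, we have $\Omega_3\le m^{-1}(\Omega_1+\Omega_2)\to0$, so Step 2 applies. This proves \eqref{eq:exact} and the claim on $\se_u/\se$.

\medskip
Suppose that \eqref{eq:valid} fails. Then there are $P_n\in\PP$ and a subsequence along which $E_{P_n}[\phi_\alpha]$ has a limit above $\alpha$ and $\Omega_3$ has a limit $\omega\in[0,1]$. The previous steps hold along subsequences, as Assumption \ref{as:asym} does, so Step 2 excludes $\omega=0$. If $\omega>0$, the second alternative in \eqref{eq:R} fails for large $n$, because $\Omega_1+\Omega_2\to0$. After passing to a further subsequence, and transposing if needed, we then have $\Omega_2=0$ and $\Omega_3\ge\omega/2$. This contradicts Step 3. $\Box$

\end{document}
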